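# Metric Subregularity and Normal Directions for Prox-regular Generalized Equations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a closed multifunction from a Hilbert space $X$ to a Banach space. We study whether the metric subregularity of $b\in F(x)$ can be tested by evaluating the tangent derivative of $F$ only in directions normal to the solution set. For prox-regular generalized equations, Zheng and Ng showed that this test, with proximal normals, is necessary, and they proved its sufficiency for locally convex $F$. We prove that under their prox-regularity assumption the test is sufficient if $X$ is finite dimensional, and that it can fail in every infinite dimensional $X$. With Fréchet normals the test is necessary and sufficient in every Hilbert space, assuming only a first order contact property at the solutions near the reference point. When $F$ itself is prox-regular, normals of order $p\le 3/2$ suffice, and the bound $3/2$ is optimal in infinite dimensions. For multifunctions that are regular of order $q\in[1,2]$, the corresponding optimal bound is $2-1/q$. Each positive result gives the exact subregularity constant.

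*Keywords:* metric subregularity, prox-regularity, tangent derivative, normal cone, weak sharp minimum

*MSC:* 90C31, 49J52, 49J53

## 1. Introduction

Prox-regularity allows many results of convex analysis to be carried over to nonconvex sets and mappings (cf. [7, 11]). This paper determines how far this is possible for one classical result, by which the linear growth of a convex function away from its set of minimizers need only be checked in normal directions.

Let $F$ be a closed multifunction from a Hilbert space $X$ to a Banach space $Y$ and let $b\in Y$. Consider the generalized equation
$$\text{(GE)}\qquad b\in F(x),$$
its solution set $S:=F^{-1}(b)$, and a point $a\in S$. Put
$$\mathrm{sr}:=\sup\{\eta\ge0:\ \eta\, d(x,S)\le d(b,F(x))\text{ for all $x$ near }a\}\in[0,+\infty].$$
Then (GE) is *metrically subregular* at $a$ when $\mathrm{sr}>0$, and $1/\mathrm{sr}$ is the modulus of subregularity. If $F(x)=[f(x),+\infty)$ and $b=\inf f$, this means that $a$ is a weak sharp minimum of $f$.

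Burke and Ferris [5] and Burke and Deng [4] gave a list of equivalent descriptions of weak sharp minima of convex functions. Zheng and Ng [20, Theorem 5.2 and Proposition 5.1] extended part of that list to prox-regular equations. Their result is as follows; the notation is recalled in Sections 2 and 3.

**Result I.** *Let $Y$ be a Hilbert space and let (GE) be prox-regular at $a$. In each of (ii)–(vi) below, the condition is required for some $\tau,\delta>0$, and $S_\delta:=S\cap B(a,\delta)$.*

*(i) (GE) is metrically subregular at $a$.*

*(ii) $N_P(S,u)\cap B_X\subset \tau D_P^*F(u,b)(B_Y)$ for all $u\in S_\delta$.*

*(iii) $\bigcup_{u\in S_\delta}N_P(S,u)\cap B_X\subset\bigcup_{u\in S_\delta}D_P^*F(u,b)(\tau B_Y)$.*

*(iv) $d(h,T(S,u))\le\tau\, d(0,DF(u,b)(h))$ for all $u\in S_\delta$ and $h\in X$.*

*(v) $d(0,DF(u,b)(h))\ge\tau\|h\|$ for all $u\in S_\delta$ and $h\in N_P(S,u)$.*

*(vi) $d(0,DF(u,b)(x-u))\ge\tau\, d(x,S)$ for all $x\in B(a,\delta)$ and $u\in P_S(x)$.*

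*Then (i), (ii) and (iv) are equivalent, they imply (iii) and (v), and (v) implies (vi). If $F$ is locally convex at $(a,b)$, then (i) also follows from (vi), and from (iii) with $\delta$ small enough.*

Criteria of types (ii) and (iv) are known well beyond this setting. Zheng and Ng [19] treated the dual criterion for L-subsmooth multifunctions in Banach spaces. Shen, Yao and Zheng [14] and Wei, Théra and Yao [17] developed tangent cone criteria under the contact property of Shapiro [13]. Slope criteria at points outside $S$ are surveyed by Kruger [8]. In Euclidean spaces, weak sharp minima of several classes of nonconvex functions have been characterized by directional derivatives and normal or tangent cones; see Studniarski and Ward [16], Zhou, Mordukhovich and Xiu [21], and Rahmo [12]. To our knowledge, these works do not decide whether (v) or (vi) implies (i) for prox-regular generalized equations.

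The difficulty is the following. Let $y\in F(x)$ and $u\in P_S(x)$. Prox-regularity places $(x-u,y-b)$ close to the graph of $DF(u,b)$. This is enough to use (iv), which concerns all directions. It is not enough to use (v), because the nearby tangent direction need not be normal to $S$, and $DF(u,b)(x-u)$ may be empty. One needs a direction that is exactly tangent to the graph and exactly normal to $S$ at the same point.

Whether such a direction exists depends on the order of the normals. For $p\in[1,2]$ let $N^p(S,u)$ be the cone of normals of order $p$, so that $N^1$ is the Fréchet cone and $N^2=N_P$. Define
$$\gamma_p:=\sup\{\eta\ge0:\ d(0,DF(u,b)(h))\ge\eta\|h\|\text{ for all $u\in S$ near $a$ and all }h\in N^p(S,u)\}.$$
Condition (v) says that $\gamma_2>0$. We prove four results.

- If (GE) has the Shapiro property near $a$, which is weaker than prox-regularity, then $\mathrm{sr}=\gamma_1$ (Theorem 4.1).
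- If $F$ is regular of order $q\in[1,2]$ at $(a,b)$, then $\mathrm{sr}=\gamma_p$ for $1\le p\le 2-1/q$ (Theorem 4.2). For prox-regular $F$ the range is $1\le p\le3/2$.
- If $\dim X<\infty$ and (GE) is regular of order $q\in(1,2]$ at $a$, then $\mathrm{sr}=\gamma_p$ for $1\le p\le q$ (Theorem 4.3).
- On every infinite dimensional $X$ and for every $q\in[1,2]$, there is a multifunction, regular of order $q$, with $\mathrm{sr}=0$ and $\gamma_p=+\infty$ for all $p\in(2-1/q,2]$ (Theorem 5.1).

In particular, the implications (v)⇒(i) and (vi)⇒(i) hold for all prox-regular equations on $X$ if and only if $X$ is finite dimensional. An example in the plane shows that (iii) does not imply (i).

## 2. Preliminaries

For a Banach space $Z$, we write $B_Z$ for its closed unit ball and $B(z,r)$ for an open ball, and we set $d(z,\emptyset)=+\infty$. A Hilbert space is identified with its dual. For a closed set $A\subset Z$ and $u\in A$, the contingent cone and the Clarke tangent cone are
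$$T(A,u):=\Big\{v:\ \liminf_{t\downarrow0}\frac{d(u+tv,A)}t=0\Big\},\qquad T_c(A,u):=\Big\{v:\ \lim_{A\ni z\to u,\ t\downarrow0}\frac{d(z+tv,A)}t=0\Big\}.$$
The second cone is closed and convex. Its polar is the Clarke normal cone $N_c(A,u)$, and the separation theorem gives
$$d(v,T_c(A,u))=\max\{\langle z^*,v\rangle:\ z^*\in N_c(A,u)\cap B_{Z^*}\}.\tag{2.1}$$

Now let $A$ be a closed subset of the Hilbert space $X$. For $p\in(1,2]$, let $N^p(A,u)$ be the set of $h\in X$ for which there are $K,r>0$ with
$$\langle h,w-u\rangle\le K\|w-u\|^p\quad\forall w\in A\cap B(u,r).$$
These normals correspond to the Hölder subgradients of Borwein and Preiss [3], and $N^2(A,u)$ is the proximal normal cone $N_P(A,u)$. Replacing the right side by $o(\|w-u\|)$ defines the Fréchet normal cone, which we denote by $N^1(A,u)$. The cones $N^p(A,u)$ are convex and decrease as $p$ increases. They lie in the polar of $T(A,u)$, so
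$$d(h,T(A,u))=\|h\|\quad\forall h\in N^1(A,u).\tag{2.2}$$

Let $P_A(x)$ be the set of points of $A$ nearest to $x$. For $u\in A$ and $s>0$, expanding the square shows that
$$u\in P_A(u+sh)\iff\langle h,w-u\rangle\le\frac{\|w-u\|^2}{2s}\quad\forall w\in A.\tag{2.3}$$
Moreover, $h\in N_P(A,u)$ exactly when this holds for all small $s>0$.

We give $X\times Y$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. The tangent derivative of $F$ is
$$DF(x,y)(h):=\{k:\ (h,k)\in T(\mathrm{Gr}(F),(x,y))\}.$$
When $Y$ is a Hilbert space, the proximal coderivative is
$$D_P^*F(x,y)(y^*):=\{x^*:\ (x^*,-y^*)\in N_P(\mathrm{Gr}(F),(x,y))\}.$$

We use two known results. The first goes back to Stechkin [15] (see also [6, Ch. 1]). The second is the approximate projection theorem of Zheng and Ng [18, Theorem 3.1].

**Lemma 2.1.** *If $A$ is a nonempty closed subset of a Hilbert space $X$, then $\{x: P_A(x)\neq\emptyset\}$ is dense in $X$.*

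**Lemma 2.2.** *Let $A$ be a nonempty closed subset of a Banach space, $z\notin A$ and $\theta\in(0,1)$. There are $w\in A$ and $w^*\in N_c(A,w)$ with $\|w^*\|=1$ and*
$$\theta\|z-w\|\le\min\{d(z,A),\langle w^*,z-w\rangle\}.$$

From now on we translate so that $b=0$, and we identify $x\in X$ with $(x,0)\in X\times Y$. We write
$$G:=\mathrm{Gr}(F),\qquad S=G\cap X,\qquad T(u):=T(G,u)\quad(u\in S).$$

## 3. Regularity of order $q$ of a multifunction

**Definition 3.1.** *Let $A$ be a closed subset of a Banach space $Z$, and let $c\in M\subset A$.*

*(a) For $q\in(1,2]$, $A$ is $q$-regular along $M$ at $c$ if there are $\sigma,\delta>0$ such that*
$$\langle z^*,z-u\rangle\le\sigma\|z-u\|^q\tag{3.1}$$
*for all $z\in A\cap B(c,\delta)$, $u\in M\cap B(c,\delta)$ and $z^*\in N_c(A,u)\cap B_{Z^*}$.*

*(b) $A$ is $1$-regular along $M$ at $c$ if, for every $v\in M$ near $c$ and every $\sigma>0$, there is $\delta>0$ such that (3.1) holds with $q=1$ for all $z\in A\cap B(v,\delta)$, $u\in M\cap B(v,\delta)$ and $z^*\in N_c(A,u)\cap B_{Z^*}$.*

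*We omit "along $M$" when $M=A$. We call $F$ $q$-regular (or regular of order $q$) at $(a,b)$ if $G$ is $q$-regular at $a$. We call (GE) $q$-regular at $a$ if $G$ is $q$-regular along $S$ at $a$.*

For $q=2$ these are the prox-regularity of $F$ and of (GE) in [20, Definition 3.1]. The case $q=1$ is subsmoothness (cf. [2, 19]), required at all nearby points. For normal regularity with a general modulus, see [10]. If $F$ is $q$-regular, then so is (GE).

The next definition imposes Shapiro's first order contact property [13, 14] only at base points in $S$.

**Definition 3.2.** *(GE) has the Shapiro property at $v\in S$ if for each $\varepsilon>0$ there is $\delta>0$ such that*
$$d(z-u,T(u))\le\varepsilon\|z-u\|\quad\forall z\in G\cap B(v,\delta),\ u\in S\cap B(v,\delta).$$
*It has the Shapiro property near $a$ if it has this property at every $v\in S$ in a neighborhood of $a$.*

By (2.1), inequality (3.1) holds for all $z^*\in N_c(A,u)\cap B_{Z^*}$ if and only if
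$$d(z-u,T_c(A,u))\le\sigma\|z-u\|^q.\tag{3.2}$$
Hence, if (GE) is $q$-regular at $a$ for some $q\in[1,2]$, it has the Shapiro property near $a$, and $T(u)=T_c(G,u)$ for all $u\in S$ near $a$.

We record two elementary facts, both familiar for prox-regular sets (cf. [7]).

**Proposition 3.1.** *Let $F$ be $q$-regular at $(a,b)$ with $q\in(1,2]$. There are $\sigma_1,\delta_1>0$ such that*
$$d\big(\tfrac12(z+z'),G\big)\le\sigma_1\|z-z'\|^q\quad\forall z,z'\in G\cap B(a,\delta_1).$$

**Proof.** Take $\sigma,\delta$ from Definition 3.1 and put $\delta_1:=\delta/3$. Let $m:=(z+z')/2$ and $\rho:=\|z-z'\|$. We may assume $m\notin G$. Apply Lemma 2.2 to $m$ with $\theta=1/2$. Then $\|m-w\|\le2d(m,G)\le\rho$, so $w\in B(a,\delta)$ and both $z$ and $z'$ lie within $2\rho$ of $w$. Therefore
$$d(m,G)\le2\langle w^*,m-w\rangle=\langle w^*,z-w\rangle+\langle w^*,z'-w\rangle\le8\sigma\rho^q.\qquad\square$$

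**Proposition 3.2.** *Let $\psi:X\to\mathbb R$ have a Lipschitz gradient and let $\Psi(x,r):=(x,r+\psi(x))$. If a closed set $E\subset X\times\mathbb R$ is $q$-regular at $c$, where $q\in[1,2]$, then $\Psi(E)$ is $q$-regular at $\Psi(c)$.*

**Proof.** The map $\Psi$ is a $C^1$ diffeomorphism, so $\Psi'(u)T_c(E,u)=T_c(\Psi(E),\Psi(u))$. Since $\Psi'$ is Lipschitz, there is $C>0$ such that, for $z,u\in E$ near $c$,
$$d\big(\Psi(z)-\Psi(u),T_c(\Psi(E),\Psi(u))\big)\le C\,d(z-u,T_c(E,u))+C\|z-u\|^2$$
and $\|z-u\|\le C\|\Psi(z)-\Psi(u)\|$. The assertion follows from (3.2). $\square$

## 4. Metric subregularity and normal directions

One inequality holds without any regularity assumption.

**Proposition 4.1.** *For $1\le p\le p'\le2$ one has $\mathrm{sr}\le\gamma_p\le\gamma_{p'}$.*

**Proof.** Since the normal cones decrease with $p$, it suffices to show $\mathrm{sr}\le\gamma_1$. Suppose $\eta>0$ and $\eta\,d(x,S)\le d(0,F(x))$ on $B(a,\delta)$. Let $u\in S\cap B(a,\delta)$ and $(h,k)\in T(u)$, where $h\in N^1(S,u)$ and $\|h\|=1$. Take $t_n\downarrow0$ and $(h_n,k_n)\to(h,k)$ with $t_nk_n\in F(u+t_nh_n)$. For large $n$ there is $w_n\in S$ with
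$$\|u+t_nh_n-w_n\|\le t_n\|k_n\|/\eta+t_n^2.$$
Then $\|w_n-u\|=O(t_n)$, and
$$\|k_n\|/\eta+t_n\ge\langle h,h_n\rangle-\langle h,w_n-u\rangle/t_n\ge1-o(1).$$
Thus $\|k\|\ge\eta$. $\square$

For the reverse inequalities we project onto $S$ repeatedly, at smaller and smaller scales. The scheme is in the spirit of the successive perturbations in [3, 15]. The additional task here is to keep the limiting direction tangent to $G$ and to determine its order as a normal to $S$.

Let $u\in S$, $s\in(0,1]$ and $\xi=(h,k)\in X\times Y$. We call the triple $(u,s,\xi)$ *admissible* if
$$u\in P_S(u+sh)\quad\text{and}\quad d(u+s\xi,G)<s^2.$$

**Lemma 4.1.** *(a) Let $\mathrm{sr}<\eta<+\infty$ and $\rho\in(0,1)$. There is an admissible triple with $\|u-a\|<\rho$, $s<\rho$, $\|h\|=1$ and $\|k\|<\eta$.*

*(b) Let (GE) have the Shapiro property at $v$, and let $M,\varepsilon>0$. There is $\rho>0$ such that $d(\xi,T(u))<\varepsilon$ for every admissible triple with $\|u-v\|<\rho$, $s<\rho$ and $\|\xi\|\le M$.*

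**Proof.** (a) There is $(x,y)\in G$ with $\|x-a\|<\rho/2$ and $\|y\|<\eta\,d(x,S)$. In particular $d(x,S)>0$. By Lemma 2.1 we can choose $x'$ with a nearest point $u\in P_S(x')$, so close to $x$ that, with $s:=d(x',S)$,
$$\|x'-a\|<\rho/2,\qquad\|x'-x\|<s^2,\qquad\|y\|<\eta s.$$
Then $s<\rho/2$ and $\|u-a\|<\rho$. Take $\xi:=(x'-u,y)/s$.

(b) Choose $z\in G$ with $\|z-u-s\xi\|<s^2$. Then $\|z-u\|\le(M+1)s$ and
$$d(\xi,T(u))\le s+d(z-u,T(u))/s.$$
By Definition 3.2, the right side is less than $\varepsilon$ once $\rho$ is small. $\square$

**Lemma 4.2.** *Let $(u,s,\xi)$ be admissible, $0<t\le s/2$ and $d(u+t\xi,G)<\varepsilon t$. There is an admissible triple $(u',t,\xi')$ with*
$$\|u'-u\|\le4\varepsilon t\quad\text{and}\quad\|\xi'-\xi\|\le5\varepsilon.$$

**Proof.** Take $z\in G$ with $\|z-u-t\xi\|<\varepsilon t$. By Lemma 2.1 there are $z'=(x',y')$ and $u'\in P_S(x')$ with $\|z'-z\|<t^2$ and $\|z'-u-t\xi\|<\varepsilon t$. Put $\xi':=(z'-u')/t$. Then $(u',t,\xi')$ is admissible. From $\|x'-u'\|\le\|x'-u\|$ and (2.3) we get
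$$\|u'-u\|^2\le2\langle x'-u,u'-u\rangle\le\frac ts\|u'-u\|^2+2\varepsilon t\|u'-u\|.$$
Since $t/s\le1/2$, this gives the first estimate. The second follows from $t(\xi'-\xi)=(z'-u-t\xi)-(u'-u)$. $\square$

**Lemma 4.3.** *Let $(u_n,s_n,\xi_n)$, $n\ge0$, be admissible triples and let $\{\varepsilon_n\}$ be a summable sequence of positive numbers. Suppose that*
$$s_{n+1}\le s_n/2,\qquad\|u_{n+1}-u_n\|\le4\varepsilon_ns_{n+1},\qquad\|\xi_{n+1}-\xi_n\|\le5\varepsilon_n\tag{4.1}$$
*for all $n$. Then $u_n\to u\in S$ and $\xi_n\to\xi=(h,k)$, where $\xi\in T(u)$ and $h\in N^1(S,u)$.*

*If, in addition, $s_n=2^{-n}s_0$ and $\varepsilon_n=cs_n^{q-1}$ with $c>0$ and $q\in(1,2]$, then $h\in N^{2-1/q}(S,u)$.*

**Proof.** Write $\xi_n=(h_n,k_n)$ and $E_n:=\sum_{j\ge n}\varepsilon_j$. By (4.1) both sequences converge, and
$$\|u-u_n\|\le4E_ns_{n+1},\qquad\|\xi-\xi_n\|\le5E_n.\tag{4.2}$$
Hence $d(u+s_n\xi,G)\le s_n^2+4E_ns_{n+1}+5E_ns_n=o(s_n)$, and so $\xi\in T(u)$.

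Next we bound $\langle h,u_n-u\rangle$ by a quantity of second order in $E_n$. Apply (2.3) to the triple of index $j+1$ with $w=u_j$. Together with (4.1) and (4.2), this gives
$$\begin{aligned}\langle h,u_j-u_{j+1}\rangle&\le\frac{\|u_j-u_{j+1}\|^2}{2s_{j+1}}+\|h-h_{j+1}\|\,\|u_j-u_{j+1}\|\\&\le8\varepsilon_j^2s_{j+1}+20E_{j+1}\varepsilon_js_{j+1}\le20E_j\varepsilon_js_{j+1}.\end{aligned}$$
Summing over $j\ge n$, we obtain
$$\langle h,u_n-u\rangle\le20E_n^2s_{n+1}.\tag{4.3}$$

Let $w\in S$ with $0<r:=\|w-u\|\le E_0s_1$. The numbers $E_ns_{n+1}$ decrease strictly to $0$, so there is a unique $n\ge1$ with
$$E_ns_{n+1}<r\le E_{n-1}s_n.\tag{4.4}$$
By (4.2), $\|w-u_n\|\le5r$. Using (2.3) and (4.2)–(4.4), we find
$$\begin{aligned}\langle h,w-u\rangle&=\langle h_n,w-u_n\rangle+\langle h-h_n,w-u_n\rangle+\langle h,u_n-u\rangle\\&\le\frac{25r^2}{2s_n}+25E_nr+20E_nr\le58E_{n-1}r.\end{aligned}\tag{4.5}$$
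As $r\to0$, the index $n$ tends to infinity. Hence $h\in N^1(S,u)$.

Under the additional assumption, $E_n=c's_n^{q-1}$ with $c':=c/(1-2^{1-q})$. The left inequality of (4.4) reads $s_n^q<2r/c'$. Thus $E_{n-1}\le2E_n\le2c'(2r/c')^{1-1/q}$, and (4.5) shows that $h\in N^{2-1/q}(S,u)$. $\square$

**Theorem 4.1.** *Let $X$ be a Hilbert space and $Y$ a Banach space. If (GE) has the Shapiro property near $a$, then $\mathrm{sr}=\gamma_1$. In particular, this holds when (GE) is prox-regular at $a$.*

**Proof.** By Proposition 4.1, it suffices to show that $\gamma_1\le\eta$ whenever $\mathrm{sr}<\eta<+\infty$. Let $\varepsilon\in(0,1/5)$ be so small that the Shapiro property holds at each point of $S\cap B(a,3\varepsilon)$. Put $M:=\eta+2$ and $\varepsilon_n:=2^{-n-1}\varepsilon$. We construct admissible triples that satisfy (4.1) and
$$d(\xi_n,T(u_n))<\varepsilon_n.\tag{4.6}$$

Lemma 4.1 provides a triple of index $0$ that satisfies (4.6) and
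$$\|u_0-a\|<\varepsilon,\qquad\|h_0\|=1,\qquad\|k_0\|<\eta.\tag{4.7}$$
Since $\sum_n\varepsilon_n\le\varepsilon$, every triple reached from it by steps obeying (4.1) satisfies
$$\|u_n-u_0\|\le2\varepsilon,\qquad\|\xi_n-\xi_0\|\le5\varepsilon,\qquad\|u_n-a\|<3\varepsilon,\qquad\|\xi_n\|\le M.\tag{4.8}$$

Suppose the triples up to index $n$ have been chosen. By (4.6), there are arbitrarily small $t>0$ with $d(u_n+t\xi_n,G)<\varepsilon_nt$. For such a $t\le s_n/2$, put $s_{n+1}:=t$. Lemma 4.2 gives a triple of index $n+1$ that obeys (4.1). By Lemma 4.1(b) with $v=u_n$, this triple also satisfies (4.6) if $t$ is small enough. This completes the construction.

By Lemma 4.3, (4.7) and (4.8), we obtain $u\in S$ and $(h,k)\in T(u)$ with $h\in N^1(S,u)$ and
$$\|u-a\|<3\varepsilon,\qquad\|h\|\ge1-5\varepsilon,\qquad\|k\|\le\eta+5\varepsilon.\tag{4.9}$$
As $\varepsilon$ can be taken arbitrarily small, $\gamma_1\le\eta$. $\square$

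When $F$ itself is regular, the scale can be halved at each step. This produces normals of higher order.

**Theorem 4.2.** *Let $X$ be a Hilbert space, $Y$ a Banach space and $q\in[1,2]$. If $F$ is $q$-regular at $(a,b)$, then*
$$\mathrm{sr}=\gamma_p\quad\forall p\in[1,\,2-1/q].$$
*In particular, $\mathrm{sr}=\gamma_{3/2}$ when $F$ is prox-regular at $(a,b)$.*

**Proof.** Theorem 4.1 covers $q=1$, so let $q>1$. By Proposition 4.1, it suffices to show that $\gamma_{2-1/q}\le\eta$ whenever $\mathrm{sr}<\eta<+\infty$. Take $\sigma_1,\delta_1$ from Proposition 3.1, and put
$$M:=\eta+2,\qquad c:=1+2\sigma_1(M+1)^q.$$
Fix $\varepsilon\in(0,1/5)$ with $4\varepsilon<\delta_1$. By Lemma 4.1(a), there is an admissible triple $(u_0,s_0,\xi_0)$ that satisfies (4.7) and
$$(M+1)s_0<\varepsilon,\qquad cs_0^{q-1}\le(1-2^{1-q})\varepsilon.$$
Put $s_n:=2^{-n}s_0$ and $\varepsilon_n:=cs_n^{q-1}$. Then $\sum_n\varepsilon_n\le\varepsilon$.

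Suppose admissible triples obeying (4.1) have been chosen up to index $n$. Then (4.8) holds. Take $z\in G$ with $\|z-u_n-s_n\xi_n\|<s_n^2$. Since $\|z-u_n\|\le(M+1)s_n<\varepsilon$, both $z$ and $u_n$ lie in $G\cap B(a,\delta_1)$. By Proposition 3.1,
$$d(u_n+s_{n+1}\xi_n,G)<\frac{s_n^2}2+d\Big(\frac{u_n+z}2,G\Big)\le\frac{s_n^2}2+\sigma_1(M+1)^qs_n^q\le\varepsilon_ns_{n+1}.$$
Lemma 4.2 now supplies the triple of index $n+1$.

By Lemma 4.3, the limits satisfy $(h,k)\in T(u)$ and $h\in N^{2-1/q}(S,u)$, and (4.9) holds as before. Letting $\varepsilon\to0$ gives $\gamma_{2-1/q}\le\eta$. $\square$

In finite dimensions no order is lost, and regularity is needed only along $S$. The proof works at a point where the domain of the tangent derivative has maximal dimension. Tangent cones of maximal dimension play a similar role in the structure theory of sets of positive reach (cf. [9, Lemmas 2.2 and 2.3]). Here the maximum is taken only over the points where an estimate of type (iv) fails.

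**Theorem 4.3.** *Let $X$ be a finite dimensional Hilbert space, $Y$ a Banach space and $q\in(1,2]$. If (GE) is $q$-regular at $a$, then*
$$\mathrm{sr}=\gamma_p\quad\forall p\in[1,q].$$
*In particular, $\mathrm{sr}=\gamma_2$ when (GE) is prox-regular at $a$.*

**Proof.** Let $\mathrm{sr}<\eta<+\infty$. Take $\sigma,\delta$ from Definition 3.1, where $\delta$ may be arbitrarily small, and put $U:=S\cap B(a,\delta)$. For $u\in U$, the cone $T(u)=T_c(G,u)$ is convex. Hence
$$f_u(h):=d(0,DF(u,0)(h))$$
is a convex function of $h$. Let $K(u)$ be its domain, which is a convex cone, and let $L(u)$ be the linear span of $K(u)$. By Proposition 4.1, it suffices to find $u\in U$ and $h\in N^q(S,u)$ with $f_u(h)<\eta\|h\|$.

*Step 1. Choice of a base point.* Define
$$W:=\{u\in U:\ f_u(h)<\eta\,d(h,T(S,u))\text{ for some }h\in X\}.$$
For $u\in U$, $h\in N_P(S,u)$ and $k\in Y$, we have
$$\|k\|+(1+\eta)\,d((h,k),T(u))<\eta\|h\|\ \Longrightarrow\ u\in W.\tag{4.10}$$
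Indeed, choose $(h',k')\in T(u)$ at a distance $\rho$ from $(h,k)$ with $\|k\|+(1+\eta)\rho<\eta\|h\|$. By (2.2), $\|k'\|<\eta(\|h\|-\rho)\le\eta\,d(h',T(S,u))$.

Apply Lemma 4.1(a) with a number in $(\mathrm{sr},\eta)$ in place of $\eta$, and Lemma 4.1(b) at $a$. By (4.10), $W\neq\emptyset$. Choose $v\in W$ for which $m:=\dim L(v)$ is largest, and choose $h$ with
$$f_v(h)<\eta\,d(h,T(S,v)).\tag{4.11}$$
Since $f_v$ is convex, (4.11) persists when $h$ is moved slightly toward a point of the relative interior of $K(v)$. So we may assume that $h$ lies in this relative interior.

*Step 2. Projection onto $S$.* Take $t_j\downarrow0$ and $u_j\in P_S(v+t_jh)$. The vectors $e_j:=(u_j-v)/t_j$ have norm at most $2\|h\|$. Passing to a subsequence, we may assume that $u_j\in U$ and $e_j\to e\in T(S,v)$. Put
$$g_j:=h-e_j\in N_P(S,u_j),\qquad g:=h-e.$$
Since $(e,0)\in T(v)$, we have $g\in L(v)$. By (4.11), $f_v(h)<\eta\|g\|$, and in particular $g\ne0$.

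We claim that
$$d(\zeta-e,T(u_j))\to0\quad\forall\zeta\in T(v).\tag{4.12}$$
As $T(v)=T_c(G,v)$, there are $\zeta_j\to\zeta$ with $z_j:=v+t_j\zeta_j\in G$. We have $z_j-u_j=t_j(\zeta_j-e_j)$, so for large $j$ (3.2) gives
$$d(\zeta_j-e_j,T(u_j))\le\sigma t_j^{q-1}\|\zeta_j-e_j\|^q\to0.$$
This proves (4.12).

Choose $k$ with $(h,k)\in T(v)$ and $\|k\|<\eta\|g\|$. By (4.12), $d((g_j,k),T(u_j))\to0$. So (4.10) shows that $u_j\in W$ for large $j$, and then
$$\dim L(u_j)\le m.\tag{4.13}$$

*Step 3. Correction of the normal.* There are bases $g^1,\dots,g^m$ of $L(v)$ whose mean is $g$ and whose members are arbitrarily close to $g$. The convex function $f_v$ is finite and continuous on a neighborhood of $h=g+e$ in $L(v)$. Hence we can fix such a basis, together with vectors $k^i\in Y$, so that
$$(g^i+e,k^i)\in T(v),\qquad\|k^i\|<\eta\|g\|\qquad(i=1,\dots,m).$$
By (4.12), there are $(g^i_j,k^i_j)\in T(u_j)$ converging to $(g^i,k^i)$ as $j\to\infty$. For large $j$ the vectors $g_j^1,\dots,g_j^m$ are linearly independent. By (4.13) they form a basis of $L(u_j)$.

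Let $\bar g_j=\sum_i\lambda_j^ig_j^i$ be the orthogonal projection of $g_j$ onto $L(u_j)$. The Gram matrices of these bases converge to an invertible matrix, and $g_j\to g$. Thus $\lambda_j^i\to1/m$ and $\bar g_j\to g$. For large $j$ the coefficients are positive, so $(\bar g_j,\sum_i\lambda_j^ik_j^i)\in T(u_j)$ and
$$f_{u_j}(\bar g_j)\le\Big\|\sum_i\lambda_j^ik_j^i\Big\|<\eta\|\bar g_j\|.$$
Finally, $\bar g_j-g_j$ is orthogonal to $L(u_j)$, so $(\bar g_j-g_j,0)\in N_c(G,u_j)$. Applying (3.1) to points $z\in S$ gives $\bar g_j-g_j\in N^q(S,u_j)$. Since $g_j\in N_P(S,u_j)$, we conclude that $\bar g_j\in N^q(S,u_j)$. $\square$

**Corollary 4.1.** *Under the assumptions of Result I, statements (i), (ii) and (iv) are equivalent to statement (v) with the Fréchet normal cone in place of $N_P(S,u)$. If $\dim X<\infty$, then (i), (ii), (iv), (v) and (vi) are all equivalent.*

**Proof.** By Result I and Theorems 4.1 and 4.3, it remains to check that (vi) implies (v). This holds in any Hilbert space. Let $u\in S_\delta$ and $h\in N_P(S,u)$. For small $t>0$, the point $x:=u+th$ lies in $B(a,\delta)$ and $u\in P_S(x)$. Apply (vi) and divide by $t$. $\square$

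**Remark.** Let $F(x)=[f(x),+\infty)$ with $f$ proper and lower semicontinuous, and let $b=\min f$. Then $d(0,DF(u,b)(h))$ is the lower Hadamard derivative of $f$ at $u$ in the direction $h$. Theorems 4.1–4.3 therefore extend the normal direction criterion of [4, 5] to extended-real-valued nonconvex functions whose epigraphs have the stated regularity, and they identify the best constant.

Some regularity assumption is needed. On $\mathbb R^2$, let $F(t,0)=\{0\}$ and $F(t,t^2)=\{t^4\}$ for $t\in\mathbb R$, and let $F$ be empty elsewhere. Every $T(u)$ equals $\mathbb R\times\{0\}\times\{0\}$. So at $a=0$ we have $\gamma_1=+\infty$, while $\mathrm{sr}=0$.

## 5. Sharpness of the criteria

We now show that the range of $p$ in Theorem 4.2 cannot be enlarged in any infinite dimensional space. The exponent $3/2$ has an analogue in the work of Albano, Basco and Cannarsa [1], who proved that the distance function in the presence of a smooth obstacle is semiconcave with a modulus of optimal order $1/2$. Our construction does not use their result.

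**Theorem 5.1.** *Let $X$ be an infinite dimensional Hilbert space and $q\in[1,2]$. There is a lower semicontinuous function $f:X\to[0,+\infty]$ with $f(0)=0$ such that the following hold for $F(x):=[f(x),+\infty)$ and $(a,b)=(0,0)$.*

*(a) $F$ is $q$-regular at $(a,b)$.*

*(b) (GE) is not metrically subregular at $a$.*

*(c) If $p\in(2-1/q,2]$, $u\in S$ and $0\neq h\in N^p(S,u)$, then $DF(u,b)(h)=\emptyset$. Hence $\gamma_p=+\infty$ for all such $p$.*

*For $q=2$, the multifunction $F$ is prox-regular at $(a,b)$ and satisfies (v) and (vi) of Result I for all $\tau,\delta>0$, but it does not satisfy (i).*

**Proof.** We may take $X=\mathbb R\times\ell^2$. For a general $X$, embed this space isometrically and set $f=+\infty$ outside it. This changes neither the tangent cones of the graph nor the normals to $S$ that lie in the subspace.

For $i\ge1$, put
$$\alpha_i:=2^{-\lceil i/4\rceil},\qquad\mu_i:=\frac{\alpha_i^{q-1}}{4i},\qquad\beta_i:=\mu_i\alpha_i,\qquad\kappa_i:=\mu_i\beta_i,$$
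$$g_i(t):=\beta_i\big(2+\sin(t/\alpha_i+i\pi/2)\big)\qquad(t\in\mathbb R).$$
Then
$$\beta_i\le g_i\le3\beta_i,\qquad|g_i'|\le\mu_i\le\tfrac14,\qquad|g_i''|\le\mu_i/\alpha_i,\qquad\sum_i\mu_i^2\le\tfrac14.\tag{5.1}$$
Each value of $\alpha_i$ is shared by four consecutive indices, whose phases differ by $\pi/2$. Hence, for every $t$, the set
$$I(t):=\{i:\ g_i'(t)\le-\mu_i/2\}$$
is infinite.

Let $Q:=[-1,1]^{\mathbb N}$ with the product topology. Define
$$A:=\{(t,x)\in X:\ |x_i|\le g_i(t)\ \ \forall i\},\qquad\Phi(t,y):=\big(t,(g_i(t)y_i)_i\big).$$
The set $A$ is closed. Since $\sum_i\beta_i^2<\infty$, the map $\Phi$ is a homeomorphism from $\mathbb R\times Q$ onto $A$. By (5.1), each $\Phi(\cdot,y)$ is $2$-Lipschitz. The solution set will be the closed set
$$S:=\Big\{\Phi(t,y):\ t\le\sum_i\kappa_iy_i^2\Big\}.$$

*Step 1. The set $A$ is $q$-regular.* For $z=(t,x)=\Phi(t,y)$, put
$$C(z):=\{(\tau,v)\in X:\ y_iv_i\le g_i'(t)\tau\text{ whenever }|y_i|=1\}.$$
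Differentiating the active constraints gives $T(A,z)\subset C(z)$. We show that $C(z)\subset T_c(A,z)$. Let $(\tau,v)\in C(z)$, let $(t^n,x^n)\to z$ in $A$, and let $s_n\downarrow0$. Put
$$c_{n,i}:=s_n^{-1}\big[\,|x_i^n+s_nv_i|-g_i(t^n+s_n\tau)\big]_+\le|v_i|+\mu_i|\tau|.$$
If $|y_i|<1$, then $c_{n,i}=0$ for large $n$. If $|y_i|=1$, then $|x_i^n+s_nv_i|\le g_i(t^n)+s_ny_iv_i$ for large $n$, so
$$\limsup_nc_{n,i}\le[y_iv_i-g_i'(t)\tau]_+=0.$$
By dominated convergence, $\sum_ic_{n,i}^2\to0$. Truncating each coordinate now shows that $d((t^n,x^n)+s_n(\tau,v),A)=o(s_n)$. Therefore
$$T(A,z)=T_c(A,z)=C(z).\tag{5.2}$$

Let $z'=(t',x')\in A$ and $\Delta:=t'-t$. If $|y_i|=1$, then (5.1) gives
$$y_i(x_i'-x_i)-g_i'(t)\Delta\le g_i(t')-g_i(t)-g_i'(t)\Delta\le\mu_i|\Delta|\min\{2,|\Delta|/\alpha_i\}.$$
Correcting these coordinates of $z'-z$, we obtain
$$d(z'-z,T_c(A,z))\le\omega(\|z'-z\|)\,\|z'-z\|,\quad\text{where }\ \omega(s):=\Big(\sum_i\mu_i^2\min\{2,s/\alpha_i\}^2\Big)^{1/2}.$$
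By dominated convergence, $\omega(s)\to0$ as $s\to0$. Since $\min\{2,\theta\}\le2\theta^{q-1}$ for $\theta>0$, we also have $\omega(s)\le s^{q-1}$. By (3.2), $A$ is $q$-regular at each of its points, for $q=1$ as well as for $q>1$.

*Step 2. For $p\in(2-1/q,2]$ one has*
$$N^p(S,u)\cap T(A,u)=\{0\}\quad\forall u\in S.\tag{5.3}$$
Let $u=\Phi(t,y)\in S$, and let $h=(\tau,v)$ belong to this intersection. The derivative of $\langle h,\Phi(t',y')\rangle$ with respect to $t'$ is
$$\Lambda(t',y'):=\tau+\sum_iv_ig_i'(t')y_i'.$$
The series converges uniformly, so $\Lambda$ is continuous on $\mathbb R\times Q$. Put $\lambda:=\Lambda(t,y)$. Since $\Phi(t-s,y)\in S$ for $s>0$ and $h$ is a Fréchet normal, we have $\lambda\ge0$.

For $i\ge1$ and $\theta\in[-1,1]$, let $y^{i,\theta}$ be $y$ with its $i$th coordinate replaced by $\theta$. Put
$$u^{i,\theta}:=\Phi\big(t+\kappa_i(\theta^2-y_i^2),\,y^{i,\theta}\big).$$
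Then $u^{i,\theta}\in S$, and
$$\|u^{i,\theta}-u\|\le(3\beta_i+4\kappa_i)|\theta-y_i|\le4\beta_i|\theta-y_i|.\tag{5.4}$$
Put $D_i:=v_ig_i(t)+2\lambda\kappa_iy_i$. By the mean value theorem,
$$\begin{aligned}\langle h,u^{i,\theta}-u\rangle&=v_ig_i(t)(\theta-y_i)+\lambda_{i,\theta}\,\kappa_i(\theta^2-y_i^2)\\&=D_i(\theta-y_i)+\lambda\kappa_i(\theta-y_i)^2+(\lambda_{i,\theta}-\lambda)\kappa_i(\theta^2-y_i^2),\end{aligned}\tag{5.5}$$
where $\lambda_{i,\theta}=\Lambda(t',y^{i,\theta})$ for some $t'$ with $|t'-t|\le\kappa_i|\theta^2-y_i^2|$. By the continuity of $\Lambda$, we have $\lambda_{i,\theta}\to\lambda$ as $\theta\to y_i$ with $i$ fixed. We also have $\lambda_{i,\theta}\to\lambda$ as $i\to\infty$, uniformly in $\theta$.

Let $\theta\to y_i$ in (5.4) and (5.5). Since $h$ is a Fréchet normal,
$$D_i=0\ \text{ if }|y_i|<1,\qquad D_iy_i\ge0\ \text{ if }|y_i|=1.$$
In the first case $|v_i|\le2\lambda\mu_i$. In the second case, using also (5.2), we get $-2\lambda\mu_i\le y_iv_i\le\mu_i|\tau|$. Consequently
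$$|v_i|\le\mu_i(2\lambda+|\tau|)\ \ \forall i,\qquad|\lambda-\tau|\le\sum_i\mu_i|v_i|\le\frac{2\lambda+|\tau|}4.\tag{5.6}$$
If $\lambda=0$, then (5.6) gives $h=0$.

Suppose $\lambda>0$. Then (5.6) forces $\tau>0$. For $i\in I(t)$, choose $\theta\in\{-1,1\}$ with $\theta y_i\le0$. If $|y_i|=1$, the first line of (5.5) and (5.2) give
$$\langle h,u^{i,\theta}-u\rangle=-2y_iv_ig_i(t)\ge-2g_i'(t)\tau g_i(t)\ge\tau\kappa_i.$$
If $|y_i|<1$, then $D_i=0$ and $|\theta-y_i|\ge1$. For large $i$, the second line of (5.5) then gives
$$\langle h,u^{i,\theta}-u\rangle\ge\lambda\kappa_i/2.$$
On the other hand, $h\in N^p(S,u)$, and $\|u^{i,\theta}-u\|\le8\beta_i\to0$ by (5.4). So there is $K>0$ with
$$\min\{\tau,\lambda/2\}\,\kappa_i\le K(8\beta_i)^p\quad\text{for all large }i\in I(t).$$
This is impossible, because $I(t)$ is infinite, $2q-1-pq<0$, and
$$\kappa_i/\beta_i^p=(4i)^{p-2}\alpha_i^{2q-1-pq}\to+\infty.$$
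Thus (5.3) holds.

*Step 3. The function.* Write $X\setminus S$ as a countable union of balls $B(z_j,\rho_j)$ with $\rho_j\le1$, and put
$$\psi(z):=\sum_j2^{-j}\big[\rho_j^2-\|z-z_j\|^2\big]_+^2.$$
Then $\psi\ge0$, $\psi^{-1}(0)=S$, and $\psi$ has a Lipschitz gradient. This gradient vanishes on $S$, so $\psi\le L\,d(\cdot,S)^2$ for some $L>0$. Let $f:=\psi$ on $A$ and $f:=+\infty$ elsewhere. Then $F^{-1}(0)=S$ and $0\in S$.

By Step 1 and (3.2), the set $A\times[0,+\infty)$ is $q$-regular. Its image under the map $\Psi$ of Proposition 3.2 is $\mathrm{Gr}(F)$, which proves (a).

For $t>0$, the point $z_t:=(t,0)$ lies in $A\setminus S$, and $f(z_t)/d(z_t,S)\le Lt$. This proves (b).

Finally, $DF(u,0)(h)\ne\emptyset$ implies $h\in T(A,u)$. So (c) follows from (5.3). $\square$

It remains to consider statement (iii) of Result I. It does not imply (i), even in the plane and even if one $\tau$ serves for every $\delta$.

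**Example.** Let $X=\mathbb R^2$, $a=0$, $b=0$ and $F(x)=[f(x),+\infty)$, where
$$f(x):=\big[\,|x_2|-x_1^2\,\big]_++x_2^2.$$
The function $f(x)+x_1^2=\max\{|x_2|,x_1^2\}+x_2^2$ is convex, so $F$ is prox-regular at $(a,b)$ by Proposition 3.2. We have $S=\mathbb R\times\{0\}$ and $N_P(S,u)\cap B_X=\{0\}\times[-1,1]$ for all $u\in S$.

If $|s|\le1$ and $r\ge f(x)$, then $sx_2-r\le x_1^2$. Hence $\{0\}\times[-1,1]\subset D_P^*F(0,0)(1)$, and (iii) holds with $\tau=1$ for every $\delta>0$. However, $f(t,t^2)=t^4$ while $d((t,t^2),S)=t^2$, so (i) fails.

**Remark.** Corollary 4.1, Theorem 5.1 and this example decide which of the conditions in Result I imply metric subregularity. One case of the finer scale remains open. Suppose $X$ is infinite dimensional and only (GE), rather than $F$, is prox-regular. Then $\mathrm{sr}=\gamma_p$ holds for $p=1$ and can fail for $p>3/2$. We do not know whether it must hold for $1<p\le3/2$.
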